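# A Direct-Sum Theorem for the Oracle Complexity of Separable Convex Optimization in Euclidean Balls

Claude

*Autonomous unpublished manuscript*

We study the minimization of a sum of $m$ convex functions of separate blocks of variables. The blocks are coupled by a known closed convex subset of a product of Euclidean balls. Each function has its own first-order oracle and an unknown modulus of smoothness, which may be any even convex function that scales at most quadratically. Let $N_i(\varepsilon)$ be the least number of calls with which a deterministic method, told the modulus, can minimize block $i$ alone over its ball to accuracy $\varepsilon$. We construct one deterministic method that solves the coupled problem with $O(m^7\Lambda^2N_i(\varepsilon))$ calls to oracle $i$, for all $i$ simultaneously and without knowing any modulus. Here $\Lambda$ is logarithmic in $m$, in $1/\varepsilon$, and in the size of the moduli. No deterministic method valid for all couplings can guarantee fewer than $N_i(\varepsilon)$ calls. Thus, for a fixed number of blocks, coupling costs only logarithmic factors. Only oracle calls are counted, and auxiliary computations are assumed exact.

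## 1. Introduction

The subject of this paper is the separable convex program

$$\min\{\theta_1(x)+\theta_2(y):\ Ax-y=0,\ x\in\mathcal X,\ y\in\mathcal Y\}\tag{1}$$

and, more generally,

$$\Theta^*=\min\Big\{\Theta(x)=\sum_{i=1}^m\theta_i(x_i):\ x=(x_1,\dots,x_m)\in\mathcal C\Big\}.\tag{2}$$

The functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex. The known set $\mathcal C$ is nonempty, closed and convex, and $\|x_i\|\le R_i$ on $\mathcal C$, where $R_i>0$ and $\|\cdot\|$ is the Euclidean norm. A call to oracle $i$ returns the value and a subgradient of $\theta_i$ at one point.

Zeng, Yang, and Peng [1], following He, Liao, and Qian [2], solve (1) by prediction and correction. They take one projected gradient step in each block and give each block its own doubling line search. Their experiment pairs a quadratic with an $\ell_1$-norm that is accessed only through subgradients. Both oracles are called in every iteration, so the harder block determines the cost of the easier one. This raises a basic question about decomposition: *can every block be charged only what it would cost alone, whatever the other blocks are?*

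Positive answers are known for particular classes. Lan's gradient sliding [3] separates a smooth term from a Lipschitz term, and [4, 5] separate two smooth terms. Recent work treats Hölder-smooth saddle problems [6] and nonlinear coupling [7]. For Lipschitz blocks, Dong et al. [8] obtain a total count nearly linear in $\sum_i n_i$. Nesting a fast gradient method inside a cutting-plane method, as in [9], handles blocks of different kinds, but the inner count is then a product of two complexities.

Even the cost of one block varies greatly with its class. The universal methods of [10, 11] adapt to the Hölder exponent in a given norm. Other rates arise from spectral decay [12], or when regularity and distance are measured in different norms [13, 14]. We therefore compare our method directly with the minimax complexity, whatever its value. A comparison of this kind was made for online mirror descent in [15].

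Call $\omega:\mathbb R^n\to[0,\infty)$ a *modulus* if it is convex and even, $\omega(0)=0$, and $\omega(cv)\le c^2\omega(v)$ for $c\ge1$. Let $\mathcal F(\omega)$ consist of the convex functions $\theta:\mathbb R^n\to\mathbb R$ with

$$\theta(u+v)\le\theta(u)+\langle g,v\rangle+\omega(v)\qquad\text{for all }u,v\in\mathbb R^n,\ g\in\partial\theta(u).\tag{3}$$

The $p$th power of any seminorm, $1\le p\le2$, is a modulus. So are finite sums and maxima of moduli. Thus (3) covers Lipschitz, Hölder-smooth and smooth functions in any norm, including those that depend on a few unknown directions.

Assume throughout that $\theta_i\in\mathcal F(\omega_i)$ for moduli $\omega_i$. Let $N_i(\varepsilon)$ be the least number of calls with which a deterministic method that knows $\omega_i$ finds an $\varepsilon$-minimizer over $\{\|u\|\le R_i\}$ of every function in $\mathcal F(\omega_i)$. The class contains all linear functions, so $N_i(\varepsilon)\ge1$. Put

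$$\Omega=\sum_{i=1}^m\max_{\|v\|\le2R_i}\omega_i(v),\qquad \Lambda=\log(e+m\Omega/\varepsilon).\tag{4}$$

Our main result, Theorem 9, says that a method given only $\mathcal C$, the radii and $\varepsilon$ solves (2) to accuracy $\varepsilon$ with

$$O\big(m^7\Lambda^2N_i(\varepsilon)\big)\quad\text{calls to oracle } i,\qquad i=1,\dots,m.$$

To our knowledge, no earlier result separates the oracle counts for arbitrary moduli. On their own classes, the sliding methods avoid our logarithms and use far less arithmetic.

Section 2 describes the method. Section 3 shows that each of its rounds increases a merit function. Section 4 proves the main theorem, Section 5 derives explicit rates, and Section 6 concludes.

We write $\omega^*$ for the convex conjugate, $h_+=\max\{h,0\}$, and $s_k(B)$ for the $k$th largest singular value of $B$, taken to be zero beyond the rank. For probability densities, $\mathrm{KL}$ denotes relative entropy and $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}$. Recall that $\mathrm{KL}\ge H^2$ and that total variation distance is at most $H$.

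## 2. Method Description

The method runs in phases. A phase receives a point $x^0\in\mathcal C$, a number $\eta>0$, and budgets $T_1,\dots,T_m$ that are powers of two. Within the phase, number the blocks so that $T_1\ge\dots\ge T_m$, and let $T_0=T_1$. Set

$$q=\frac m{m+1},\qquad K=10^6(m+1)^3,\qquad K'=2\cdot10^6m^3K,$$

$$\tau_i=\frac{K\eta}{T_i},\qquad \sigma_i^2=\frac{36mKR_i^2}{T_i}\quad(1\le i\le m),\qquad r_i^2=\frac{2(m+1)\eta}{T_i}\quad(0\le i\le m).\tag{5}$$

Let $\pi_i$ be the Gaussian density with mean $x_i^0$ and covariance $\sigma_i^2I$.

A *state* $S=(t,X,M_1,\dots,M_m)$ consists of a weight $t\ge0$, a point $X\in t\mathcal C$, and convex piecewise affine *models* $M_i:\mathbb R^{n_i}\to\mathbb R$. A tuple $\nu=(\nu_1,\dots,\nu_m)$ of densities is *admissible* if each $\mathrm{KL}(\nu_i\|\pi_i)$ is finite and the vector of means $z(\nu)$ lies in $\mathcal C$. Define

$$J_S(\nu)=\sum_{i=1}^m\Big[\int M_i\,d\nu_i+\tau_i\mathrm{KL}(\nu_i\|\pi_i)\Big],\qquad \Phi(S)=\min_{\nu\text{ admissible}}J_S(\nu).\tag{6}$$

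Lemma 2 shows that there is a unique minimizer $\nu^S$. Its mean $z^S=z(\nu^S)$ is the *center* of $S$. Both depend only on the models. We use the metric

$$d(\nu,\nu')=\Big(\sum_i\tau_iH(\nu_i,\nu_i')^2\Big)^{1/2}$$

and abbreviate $d(\nu^S,\nu^{S'})$ to $d(S,S')$. We also need the jointly convex perspective functions

$$P_i(t,X_i)=(1+t)\,\theta_i\Big(\frac{x_i^0+X_i}{1+t}\Big).$$

A *round of level $i$* receives a state $S$ and affine functions $\ell_{i+1},\dots,\ell_m$, which stand in for the blocks with smaller budgets. It returns a state $S^+$.

**Round of level 0.** For $a\ge0$, let $S_a$ have weight $t+a$, models $M_j+a\ell_j$, and point $X+az^{S_a}$. If $d(S_{1/T_0},S)\le r_0$, take $a=1/T_0$. Otherwise take the least $a>0$ with $d(S_a,S)=r_0$. Return $S_a$.

**Round of level $i\ge1$.**

(s1) *Linearization.* With $\alpha=1/T_i$, let

$$\varphi(u)=\frac{P_i(t+\alpha,X_i+\alpha u)-P_i(t,X_i)}{\alpha},\qquad y(u)=\frac{x_i^0+X_i+\alpha u}{1+t+\alpha}.\tag{7}$$

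The function $\varphi$ is convex, and $\varphi\le\theta_i$ by convexity of $\theta_i$. A subgradient of $\theta_i$ at $y(u)$ is a subgradient of $\varphi$ at $u$. Put $z=z^S$, and let $\ell_i$ be the resulting linearization of $\varphi$ at $z_i$.

(s2) *Prediction.* Starting from $S$, perform $T_{i-1}/T_i$ consecutive rounds of level $i-1$ with $\ell_i,\dots,\ell_m$. Stop early if one of them returns a state at distance at least $r_i$ from $S$. Denote the last state by $S'=(t',X',M')$, and put

$$a=t'-t,\qquad \bar z=(X'-X)/a.$$

(s3) *Step length.* Let $\bar\ell_i$ be the linearization of $\varphi$ at $\bar z_i$, and let $h=\bar\ell_i-\ell_i$. Let $s$ be the standard deviation of $h$ under $\nu_i^S$. Set

$$\gamma=\min\Big\{q,\ \frac{40\eta}{T_i\,a\,s}\Big\},\qquad\text{with }\gamma=q\text{ if }s=0.\tag{8}$$

(s4) *Correction.* Form $(1-\gamma)S+\gamma S'$, add $\gamma a h_+$ to its $i$th model, and return the result.

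**Phase.** Start from the zero state and perform $T_m$ rounds of level $m$. From the final state form

$$x^1=\frac{x^0+X}{1+t}\in\mathcal C.$$

A phase contains at most $T_i$ rounds of level $i$. Each makes three calls to oracle $i$, one of them for the value $P_i(t,X_i)$.

Such a round adds $\gamma a\max\{\ell_i,\bar\ell_i\}$ to $M_i$ and adds $\gamma a$ to $t$. Every enclosing round then multiplies both increments by its own factor $\gamma$. Hence the final state satisfies

$$M_i=\sum_\rho w_\rho\big(\ell_i^\rho+h^\rho_+\big)\le t\,\theta_i,\qquad \sum_\rho w_\rho=t,\qquad 0<w_\rho\le\gamma_\rho a_\rho,\tag{9}$$

where $\rho$ runs over the rounds of level $i$. Define

$$v_\rho=T_iw_\rho\nabla h^\rho,\qquad \beta_i=\frac{13\eta\sqrt{T_i}}{R_i},\qquad G_i=\frac1{\beta_i^2}\sum_\rho v_\rho v_\rho^T.\tag{10}$$

Block $i$ *passes* if

$$\log\det(I+G_i)\le T_i/K'.\tag{11}$$

**Multirate Prediction-Correction (MRPC) Method.** Let $\ell$ be a linearization of $\Theta$ at any point of $\mathcal C$, and let $x^0$ minimize $\ell$ on $\mathcal C$. Set $2\eta=\Theta(x^0)-\ell(x^0)$ and $T_i=1$ for all $i$. While $2\eta>\varepsilon$, run a phase and update as follows.

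- If every block passes, replace $x^0$ by $x^1$ and $\eta$ by $11\eta/12$.
- Otherwise keep $x^0$ and $\eta$, and double $T_i$ for each block that failed.

On termination return $x^0$.

*Remark 1.* (1) As in [1], each block has its own doubling test. Here the test governs how often the block is consulted.

(2) The nested loops follow gradient sliding [3]. The averaged point and accumulated lower models follow Nesterov's estimate sequences [10], and the pair of linearizations follows the extragradient method [16]. Querying at the mean of a log-concave density goes back to the center-of-gravity method [17] and to exponential weights [18].

(3) The correction adds the maximum of the two linearizations. If their slopes differ greatly, the step is short, but the kink between them raises the expected value of the model. This compensates for the short step, and no modulus is needed to choose it.

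## 3. Ascent of the Merit Function

For an affine function $\ell(u)=b+\langle g,u\rangle$, write $\widehat\ell(t,X)=tb+\langle g,X\rangle$. The merit function of a round of level $i$ is

$$Q_i(S)=\Phi(S)+\eta t-\sum_{j\le i}P_j(t,X_j)-\sum_{j>i}\widehat\ell_j(t,X_j).\tag{12}$$

This section uses only the convexity of the $\theta_i$.

**Lemma 2.** *The minimum in (6) is attained at a unique tuple $\nu^S$. Its components are log-concave, and every admissible $\nu$ satisfies*

$$J_S(\nu)\ge\Phi(S)+d(\nu,\nu^S)^2.\tag{13}$$

*Proof.* Let

$$\Psi(\lambda)=\sum_i\tau_i\log\int\exp\Big(-\frac{M_i(u)+\langle\lambda_i,u\rangle}{\tau_i}\Big)d\pi_i(u).$$

This function is smooth and convex. It grows quadratically because the $\pi_i$ are Gaussian and the $M_i$ are Lipschitz. Hence $\Psi(\lambda)+\max_{x\in\mathcal C}\langle\lambda,x\rangle$ has a minimizer $\lambda$.

Let $\nu_i^S$ be the log-concave density proportional to $\exp(-(M_i+\langle\lambda_i,\cdot\rangle)/\tau_i)\pi_i$. The optimality condition says that $z(\nu^S)=-\nabla\Psi(\lambda)$ belongs to $\mathcal C$ and maximizes $\langle\lambda,\cdot\rangle$ there. For admissible $\nu$, direct substitution gives

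$$J_S(\nu)=\sum_i\tau_i\mathrm{KL}(\nu_i\|\nu_i^S)-\Psi(\lambda)-\langle\lambda,z(\nu)\rangle\ge\sum_i\tau_i\mathrm{KL}(\nu_i\|\nu_i^S)+J_S(\nu^S).$$

Now use $\mathrm{KL}\ge H^2$. □

**Lemma 3.** *Let $\nu,\nu'$ be log-concave densities on $\mathbb R^n$ with $H(\nu,\nu')\le1/600$. Let $h$ be affine, with standard deviation $s$ under $\nu$. Then*

$$\Big|\int h\,d\nu'-\int h\,d\nu\Big|\le\frac s{60},\qquad \int|h|\,d\nu'\ge\frac s{10}.\tag{14}$$

*Proof.* We may assume that $h$ is nonconstant. Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [19, Theorem 5.1 and Lemma 5.5].

Let $b,b'$ be the two means of $h$, and let $s'$ be its standard deviation under $\nu'$. Chebyshev's inequality gives $\nu(|h-b|\le2s)\ge3/4$. Therefore

$$\tfrac12\le\nu'(|h-b|\le2s)\le4s/s',$$

so $s'\le8s$. By the Cauchy–Schwarz inequality,

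$$|b'-b|=\Big|\int(h-b)(\sqrt{\nu'}-\sqrt\nu)(\sqrt{\nu'}+\sqrt\nu)\Big|\le\frac{s+s'+|b'-b|}{600}.$$

Thus $|b'-b|\le9s/599\le s/60$.

The density bound also gives $\nu(|h|>s/4)\ge1/2$. Hence $\nu'(|h|>s/4)\ge2/5$, which proves the second inequality. □

**Theorem 4.** *Every round is well defined. A round of level $i$ from $S$ to $S^+$ has the following properties.*

*(a) One has $0<t^+-t\le1/T_i$, and $M_j^+=M_j+(t^+-t)\ell_j$ for $j>i$. The point $(X^+-X)/(t^+-t)$ is a convex combination of centers of states within distance $(i+1)r_i$ of $S$.*

*(b) One has $Q_i(S^+)\ge Q_i(S)+q^i\eta/T_i$.*

*(c) If $i\ge1$, then $h(z_i)\le0\le h(\bar z_i)$ and $\gamma a\,(h(\bar z_i)-h(z_i))\le\eta/T_i$.*

*Proof.* We use induction on $i$. For $i=0$, put $\ell(x)=\sum_j\ell_j(x_j)$. Adding (13) for the two states $S_a$ and $S_b$ gives

$$2d(S_a,S_b)^2\le(a-b)\big(\ell(z^{S_b})-\ell(z^{S_a})\big).$$

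Since $\mathcal C$ is bounded, $d(S_a,S)$ is continuous in $a$. So the step exists and (a) holds. Moreover,

$$\Phi(S_a)=J_S(\nu^{S_a})+a\ell(z^{S_a})\ge\Phi(S)+d(S_a,S)^2+a\ell(z^{S_a}).$$

Thus $Q_0(S_a)-Q_0(S)\ge\eta a+d(S_a,S)^2\ge\eta/T_0$, which is (b).

Now let $i\ge1$. Each inner round starts within distance $r_i$ of $S$. The centers it uses therefore belong to states within distance $r_i+ir_{i-1}\le(i+1)r_i$ of $S$. There are at most $T_{i-1}/T_i$ inner rounds, so $0<a\le1/T_i$. The correction multiplies the increments by $\gamma$ and makes a further change only to $M_i$. This proves (a).

By (5), $(i+1)r_i\le\sqrt{\tau_i}/600$. Lemma 3 therefore applies to the $i$th density of each state that contributes to $\bar z$. Since $\ell_i$ and $\bar\ell_i$ support $\varphi$ at $z_i$ and $\bar z_i$, we obtain

$$h(z_i)\le0\le h(\bar z_i),\qquad h(\bar z_i)-h(z_i)\le s/60.\tag{15}$$

Together with (8), this proves (c).

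It remains to prove (b). Write $\nu^+=\nu^{S^+}$. By (s4) and (13),

$$\begin{aligned}\Phi(S^+)&=(1-\gamma)J_S(\nu^+)+\gamma J_{S'}(\nu^+)+\gamma a\int h_+\,d\nu_i^+\\&\ge(1-\gamma)\big[\Phi(S)+d(S^+,S)^2\big]+\gamma\big[\Phi(S')+d(S^+,S')^2\big]+\gamma a\int h_+\,d\nu_i^+.\end{aligned}$$

Difference quotients of a convex function are nondecreasing, and $\gamma a\le\alpha$. Hence

$$P_i(t^+,X_i^+)-P_i(t,X_i)\le\gamma a\,\varphi(\bar z_i)=\gamma a\big(\ell_i(\bar z_i)+h(\bar z_i)\big).$$

Using also the convexity of $P_j$ for $j<i$, we get

$$Q_i(S^+)-Q_i(S)\ge E_1+E_2+E_3,\tag{16}$$

where

$$\begin{aligned}E_1&=\gamma\big(Q_{i-1}(S')-Q_{i-1}(S)\big),\\E_2&=(1-\gamma)d(S^+,S)^2+\gamma\,d(S^+,S')^2,\\E_3&=\gamma a\Big(\int h_+\,d\nu_i^+-h(\bar z_i)\Big).\end{aligned}$$

Here $E_2\ge0$, and $E_1\ge0$ by induction.

Suppose first that $H(\nu_i^+,\nu_i^S)>1/600$. Then

$$E_2\ge\frac{\tau_i}{600^2(m+1)}\ge\frac{2\eta}{T_i},$$

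while $E_3\ge-\eta/T_i$ by (c). So (b) holds.

Suppose instead that $H(\nu_i^+,\nu_i^S)\le1/600$. From $h_+=(|h|+h)/2$, (14) and (15),

$$\int h_+\,d\nu_i^+-h(\bar z_i)\ge\frac s{20}+\frac{h(z_i)}2-\frac s{120}-h(\bar z_i)\ge\frac s{20}-\frac s{120}-\frac s{60}=\frac s{40}.$$

Thus $E_3\ge\gamma as/40\ge0$. One of three cases occurs.

- If $\gamma<q$, then $E_3\ge\eta/T_i$ by (8).
- If $\gamma=q$ and (s2) stopped early, the triangle inequality gives $E_2\ge q(1-q)d(S,S')^2\ge q(1-q)r_i^2\ge\eta/T_i$.
- If $\gamma=q$ and (s2) ran in full, induction gives $E_1\ge q\,(T_{i-1}/T_i)\,q^{i-1}\eta/T_{i-1}=q^i\eta/T_i$.

In each case (16) yields (b). □

## 4. Convergence Analysis

We first show that the test (11) certifies progress.

**Lemma 5.** *If $\Theta(x^0)-\Theta^*\le2\eta$ and every block passes, then $\Theta(x^1)-\Theta^*\le11\eta/6$.*

*Proof.* Let $S$ be the final state, and let $x^*$ solve (2). Take $\nu_i$ to be the law of $x_i^*+\xi$, where $\xi$ is a centered Gaussian with covariance $\sigma_i^2(I+G_i)^{-1}$. This tuple is admissible.

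Put $L_i=\log\det(I+G_i)$, so that $L_i\le T_i/K'$. The formula for the relative entropy of two Gaussians and the bound $\|x_i^*-x_i^0\|\le2R_i$ give

$$\tau_i\mathrm{KL}(\nu_i\|\pi_i)\le\tau_i\Big(\frac{2R_i^2}{\sigma_i^2}+\frac{L_i}2\Big)\le\frac\eta{18m}+\frac{K\eta}{2K'}\le\frac\eta{9m}.$$

Since $\kappa/(1+\kappa)\le\log(1+\kappa)$ for $\kappa\ge0$,

$$\sum_\rho\mathbb E\langle v_\rho,\xi\rangle^2=\sigma_i^2\beta_i^2\operatorname{tr}\big(G_i(I+G_i)^{-1}\big)\le\sigma_i^2\beta_i^2L_i.$$

The sum has at most $T_i$ terms, and $\sigma_i\beta_i=78\eta\sqrt{mK}$. By (9) and the Cauchy–Schwarz inequality,

$$\int M_i\,d\nu_i-M_i(x_i^*)\le\frac1{T_i}\sum_\rho\mathbb E|\langle v_\rho,\xi\rangle|\le78\eta\sqrt{\frac{mKL_i}{T_i}}\le\frac\eta{18m}.$$

As $M_i\le t\theta_i$, summing over $i$ yields $\Phi(S)\le t\Theta^*+\eta/6$.

At the zero state, $\Phi=0$ and $Q_m=-\Theta(x^0)$. By Theorem 4, the phase raises $Q_m$ by at least $q^m\eta\ge\eta/3$. Consequently,

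$$-\Theta(x^0)+\frac\eta3\le t\Theta^*+\frac\eta6+\eta t-(1+t)\Theta(x^1).$$

Rearranging gives

$$(1+t)\big(\Theta(x^1)-\Theta^*-\eta\big)\le\Theta(x^0)-\Theta^*-\frac{7\eta}6\le\frac{5\eta}6,$$

and the assertion follows. □

The next three lemmas show that a block can fail the test only if its class is hard on its own. The vectors recorded in (10) supply the hard instance.

**Lemma 6.** *Every vector in (10) satisfies $\omega_i^*(v_\rho)\le\eta/T_i$.*

*Proof.* Let $g\in\partial\theta_i(u)$ and $g'\in\partial\theta_i(u')$. For any $v$, convexity and (3) give

$$\theta_i(u')+\langle g',u+v-u'\rangle\le\theta_i(u)+\langle g,v\rangle+\omega_i(v).$$

Taking the supremum over $v$, we obtain

$$\omega_i^*(g'-g)\le\theta_i(u)-\theta_i(u')-\langle g',u-u'\rangle\le\langle g'-g,u'-u\rangle.$$

Apply this to the points $u=y(z_i)$ and $u'=y(\bar z_i)$ of round $\rho$. By (7),

$$\omega_i^*(\nabla h)\le\big(h(\bar z_i)-h(z_i)\big)/T_i.$$

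Now $T_iw_\rho\le T_i\gamma a\le1$, and $\omega_i^*$ is convex with $\omega_i^*(0)=0$. Therefore $\omega_i^*(v_\rho)\le T_i\gamma a\,\omega_i^*(\nabla h)$. Theorem 4(c) completes the proof. □

The adversary in the next proof orders the vectors as in [17, 20]. It uses a nested smoothing of the maximum that works for every modulus.

**Lemma 7.** *Let $\omega$ be a modulus and $\delta>0$. Suppose that $\omega^*(v_j)\le\delta$ for $j=1,\dots,k$, and that $s_k([v_1,\dots,v_k])\ge\varsigma>0$. For every deterministic method that makes at most $k-1$ calls and returns a point of $\{\|u\|\le R\}$, some $\theta\in\mathcal F(\omega)$ forces an error of at least*

$$\frac14\Big(\frac{R\varsigma}{\sqrt k}-4k\delta\Big).\tag{17}$$

*Proof.* Let $\chi(b)=0$ for $b\le0$, and let $\chi'(b)=1-\operatorname{sech}(b/(2\delta))$ for $b\ge0$. Then $\chi$ is twice continuously differentiable, and

$$0\le\chi'\le1,\qquad 0\le\chi''\le\frac{1-\chi'}{2\delta},\qquad b_+-4\delta\le\chi(b)\le b_+.$$

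On $\mathbb R^k$ define

$$f_k(\zeta)=\zeta_k,\qquad f_j(\zeta)=\zeta_j+\chi\big(f_{j+1}(\zeta)-\zeta_j\big)\quad(j<k).$$

By downward induction, $f_j$ is convex, its gradient is a probability vector, and

$$\zeta_k-4(k-j)\delta\le f_j(\zeta)\le\max_{l\ge j}\zeta_l.\tag{18}$$

Along a direction $w$ with $\|w\|_\infty\le1$, the second derivatives satisfy

$$f_j''=\chi''\cdot(f_{j+1}'-w_j)^2+\chi'f_{j+1}''\le(1-\chi')\frac2\delta+\chi'f_{j+1}''.$$

Hence $f_1''\le2/\delta$. For all $\zeta$ and $w$, it follows that

$$f_1(\zeta+w)-f_1(\zeta)-\langle\nabla f_1(\zeta),w\rangle\le\min\{\|w\|_\infty^2/\delta,\ 2\|w\|_\infty\}.\tag{19}$$

Let $b_1,\dots,b_k$ be the vectors $v_j$ in any order and with any signs. Put

$$\theta(u)=\tfrac14f_1\big(\langle b_1,u\rangle,\dots,\langle b_k,u\rangle\big).$$

We claim that $\theta\in\mathcal F(\omega)$. Given $v$, let $w_j=\langle b_j,v\rangle$. For $c\ge1$, Fenchel's inequality gives

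$$c\|w\|_\infty\le\omega(cv)+\delta\le c^2\omega(v)+\delta.$$

If $\omega(v)\ge\delta$, taking $c=1$ gives $\|w\|_\infty\le2\omega(v)$. If $\omega(v)<\delta$, optimizing over $c\ge1$ gives $\|w\|_\infty^2\le4\delta\omega(v)$. In both cases the right side of (19) is at most $4\omega(v)$, which proves the claim.

Now fix a method. We may assume that it makes exactly $k-1$ queries $u_1,\dots,u_{k-1}$, and we call its output $u_k$. When $u_j$ is produced, choose the unused vector whose inner product with $u_j$ is largest in absolute value. Give it the sign that makes this product nonnegative, and call it $b_j$.

Whatever is chosen later, $\langle b_l,u_j\rangle\le\langle b_j,u_j\rangle$ for $l>j$. By (18), at the query $u_j$ the function $f_j$ has the value and gradient of the coordinate $\zeta_j$. Thus $\theta(u_j)$ and $\nabla\theta(u_j)$ depend only on $b_1,\dots,b_j$, and the construction is consistent.

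By (18), $\theta(u_k)\ge-k\delta$. On the other hand, the system $\langle b_j,u\rangle=-R\varsigma/\sqrt k$, $j=1,\dots,k$, has a solution of norm at most $R$. At this solution $\theta\le-R\varsigma/(4\sqrt k)$. This proves (17). □

We use the restricted invertibility theorem of Spielman and Srivastava [21], with parameter $1/2$. It states that a nonzero matrix $W$ with $n$ columns has a submatrix of $\lfloor\|W\|_F^2/(4\|W\|^2)\rfloor$ linearly independent columns whose least singular value is at least $\|W\|_F/(2\sqrt n)$.

**Lemma 8.** *Consider a phase with $\varepsilon<2\eta\le\Omega$. Let $\kappa_j$ be the eigenvalues of $G_i$, and let $D_i=\sum_j\min\{1,\kappa_j\}$. Then*

$$\log\det(I+G_i)\le\min\{(\Omega/\varepsilon)^2,\ 2\Lambda D_i\},\qquad D_i<8N_i(\varepsilon).\tag{20}$$

*Proof.* Lemma 6 and Fenchel's inequality give $2R_i\|v_\rho\|\le\Omega+\eta/T_i\le2\Omega$. Therefore

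$$\sum_j\kappa_j\le\frac{\Omega^2}{169\eta^2}\le(\Omega/\varepsilon)^2.$$

The first assertion follows, because $\log(1+\kappa_j)$ is at most $\kappa_j$ and at most $2\Lambda$.

Let $k=N_i(\varepsilon)+1$, and suppose that $D_i\ge4k$. Let $V$ be the matrix with columns $v_\rho$. Obtain $W$ from $V$ by reducing to $\beta_i$ every singular value that exceeds $\beta_i$. Then $W=\Gamma V$ with $\|\Gamma\|\le1$, and

$$\|W\|\le\beta_i,\qquad \|W\|_F^2=\beta_i^2D_i.$$

Restricted invertibility supplies $k$ independent columns of $W$ with least singular value at least

$$\beta_i\sqrt{k/T_i}=13\eta\sqrt k/R_i.$$

The corresponding columns of $V$ satisfy the same bound. In particular, $k\le T_i$.

Apply Lemma 7 with $\delta=\eta/T_i$. Every deterministic method with $N_i(\varepsilon)$ calls then has worst-case error at least $(13\eta-4\eta)/4>\varepsilon$ on $\mathcal F(\omega_i)$. This contradicts the definition of $N_i(\varepsilon)$. Hence $D_i<4k\le8N_i(\varepsilon)$. □

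**Theorem 9.** *Let $\mathcal C$ be a known nonempty closed convex subset of $\prod_i\{\|x_i\|\le R_i\}$. Let $\theta_i\in\mathcal F(\omega_i)$ for moduli $\omega_i$, and let $\varepsilon>0$. The MRPC method, which does not use the moduli, terminates with a point $x\in\mathcal C$ such that $\Theta(x)-\Theta^*\le\varepsilon$. For every $i$, it makes at most*

$$c\,m^7\Lambda^2N_i(\varepsilon)\tag{21}$$

*calls to oracle $i$, where $c$ is an absolute constant.*

*Conversely, any deterministic method that solves all such problems to accuracy $\varepsilon$ makes at least $N_i(\varepsilon)$ calls to oracle $i$ in the worst case. This holds even if it knows the moduli and may call the other oracles without limit.*

*Proof.* At initialization, $\ell(x^0)\le\Theta^*$. Together with (3), this gives

$$\Theta(x^0)-\Theta^*\le2\eta\le\Omega.$$

Lemma 5 preserves these inequalities, so the output has the stated accuracy. Initialization uses two calls per block. If no phase is run, (21) is immediate. Otherwise $\Omega>\varepsilon$, so $\Lambda\ge\log(e+m)$, and Lemma 8 applies to every phase.

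The budget $T_i$ is doubled only when $T_i<K'\log\det(I+G_i)$. By (20), at all times

$$T_i\le32K'\Lambda N_i(\varepsilon)\qquad\text{and}\qquad T_i\le2K'(\Omega/\varepsilon)^2.\tag{22}$$

Since $K'=O(m^6)$, the second bound shows that each budget is doubled $O(\Lambda)$ times. Thus $O(m\Lambda)$ phases fail. At most $1+12\log(\Omega/\varepsilon)$ phases succeed. Each phase makes at most $3T_i$ calls to oracle $i$, so the first bound in (22) gives (21).

For the converse, let $\mathcal C$ be the whole product of balls, and let $\theta_j=0$ for $j\ne i$. Problem (2) is then the problem that defines $N_i(\varepsilon)$. □

Because the method does not depend on the moduli, (21) holds for all valid choices of them at once.

## 5. Explicit Rates and Implementation

In this section $\widetilde O$ hides factors polynomial in $m$ and $\Lambda$.

**Corollary 10.** *In Theorem 9, suppose that $\omega_i(v)=\|Bv\|^p$ for a matrix $B$ and some $p\in[1,2]$. Whatever the other moduli are, the number of calls to oracle $i$ is*

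$$\widetilde O\Big(1+\min_{k\ge0}\Big\{k+\Big(\frac{(R_is_{k+1}(B))^p}{\varepsilon}\Big)^{2/(3p-2)}\Big\}\Big).\tag{23}$$

*Proof.* Put $\delta=\eta/T_i$. By Lemma 6, $\langle v_\rho,u\rangle\le2\delta$ whenever $\|Bu\|\le\delta^{1/p}$. Hence $v_\rho=B^Tb$ for some $b$ with $\|b\|\le2\delta^{1-1/p}$.

It follows that each $v_\rho$ lies within $2s_{k+1}(B)\delta^{1-1/p}$ of the span of the first $k$ right singular vectors of $B$. The sum of all but the $k$ largest eigenvalues of $G_i$ is at most its trace on the orthogonal complement of this span. Using $2\eta>\varepsilon$, we obtain

$$D_i\le k+R_i^2s_{k+1}(B)^2\,\varepsilon^{-2/p}\,T_i^{2/p-2}.$$

A doubling requires $T_i<2K'\Lambda D_i$. Solving this inequality for $T_i$ and multiplying by the number of phases gives (23). □

The choice $k=0$ gives the classical rates for Lipschitz, Hölder-smooth and smooth functions. The choice $k=\operatorname{rank}B$ gives the cutting-plane rate. For example, suppose in (1) that $\theta_1$ has an $L$-Lipschitz gradient, that $\theta_2$ is a Lipschitz function of $n_2$ variables, and that $A$ is known. Then $\widetilde O(1+R_1\sqrt{L/\varepsilon})$ and $\widetilde O(n_2)$ calls suffice in the same run.

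Products with $A$, which are the measure of cost in [1], can be counted as a third oracle.

**Corollary 11.** *In (1), let $\mathcal X$ and $\mathcal Y$ be closed convex subsets of the balls of radii $R_1$ and $R_2$ about the origin, and let $\theta_i\in\mathcal F(\omega_i)$. Suppose that (1) has optimal value $\theta^*$ and a Lagrange multiplier of norm at most a known $R_\lambda>0$. Then one can find $(x,y)\in\mathcal X\times\mathcal Y$ with*

$$|\theta_1(x)+\theta_2(y)-\theta^*|\le\varepsilon,\qquad\|Ax-y\|\le\varepsilon/R_\lambda,$$

*using $O(\Lambda^2N_i(\varepsilon))$ calls to oracle $i$ for $i=1,2$, and*

$$\widetilde O\Big(1+\min_{k\ge0}\Big\{k+\frac{R_\lambda\,(R_1s_{k+1}(A)+R_2)}{\varepsilon}\Big\}\Big)$$

*products with $A$ and $A^T$. Here $\Lambda$ is that of the three-block problem in the proof.*

*Proof.* Let $\mathcal C=\{(x,y,(x/R_1,y/R_2)):x\in\mathcal X,\ y\in\mathcal Y\}$ and $R_3=\sqrt2$. Define

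$$\theta_3(u)=\|Bu\|^2,\qquad B=R_\lambda\sqrt{2/\varepsilon}\;[R_1A,\ -R_2I].$$

The set $\mathcal C$ does not involve $A$. The function $\theta_3$ is its own modulus, and one call to it costs one product with each of $A$ and $A^T$. The counts follow from Theorem 9 and Corollary 10.

At the output put $b=R_\lambda\|Ax-y\|/\varepsilon$. The multiplier inequality and the accuracy of the output give

$$\theta^*-\varepsilon b\le\theta_1(x)+\theta_2(y)\le\theta^*+\varepsilon-2\varepsilon b^2.$$

Hence $b\le1$, and both estimates follow. □

The method assumes that the convex problems (6), the associated integrals, and the scalar search at level 0 are solved exactly. These operations use no oracle calls, but they are expensive, and the constants in (5) are large. We make no claim about running time or numerical performance.

## 6. Conclusions

For a fixed number of blocks in Euclidean balls, with regularity described by arbitrary moduli, the worst-case deterministic oracle complexity of separable convex optimization splits into the complexities of the blocks, up to a factor $O(\Lambda^2)$. One prediction-correction method attains all these counts together and finds its own budgets by doubling. The proof needs no formula for the individual complexities, because a failed test yields a lower bound for the block that failed it.

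We have not determined whether the logarithms can be removed or what the best dependence on $m$ is. We also leave open whether the theorem holds when the Euclidean balls are replaced by arbitrary convex bodies.
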